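\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\allowdisplaybreaks
\DeclareMathOperator{\pr}{pr}
\newcommand{\B}{\mathcal B}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{slemma}{Lemma}
\renewcommand{\theslemma}{S\arabic{slemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\Large Binding constraints in optimal family-wise error control:\\
strong signals, small levels and a pairwise rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The most powerful procedure under strong family-wise error control solves a program with $K$ constraints, one for each possible number of true nulls. We ask which of them bind, for independent $p$-values with a common, positive, strictly decreasing alternative density, and for average power when every null is false.
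Fix $K$ and a level $\alpha<1/2$. For likelihood-ratio tests whose log-likelihood ratio is continuously distributed with finite null variance, exactly two constraints bind in large samples: those with one and with two true nulls. The optimal procedure converges to a rule that involves neither $K$ nor the model: reject when a $z$-score exceeds $z_\alpha$ and its sum with every other $z$-score exceeds a constant $c_\alpha$. This rule is valid for any number of independent null $p$-values.
For one-sided normal tests with shift $\theta\to\infty$ and $\theta-(2\log K)^{1/2}\to x$, the same two constraints bind if $x>c_\alpha-z_\alpha$, and the power that the rule loses to multiplicity is then asymptotically the least possible. For finite $x<c_\alpha-z_\alpha$ the first constraint is slack, but the number that bind stays bounded.
The same two constraints also bind for any fixed $\theta$ and $K$ when $\alpha$ is small enough. The reduction is not universal: for some densities all $K$ constraints bind.
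\end{abstract}

\section{Introduction}
\label{sec:intro}

A confirmatory study of $K$ hypotheses must usually keep the family-wise error rate (FWER), the probability of rejecting some true null, at or below $\alpha$ whichever nulls are true. In an exchangeable model this amounts to $K$ constraints, one for each number $m=1,\ldots,K$ of true nulls. Standard procedures \citep{holm,hochberg,hommel} meet them with thresholds that tighten as $m$ grows. One might expect the most powerful procedure also to be shaped by all of them, and above all by the global null $m=K$.

Optimal procedures have been derived under monotonicity restrictions \citep{LRS,HKR} and, for two hypotheses, without them \citep{RLY}. \citet{RHPA} treated the general exchangeable problem as an infinite linear program with one multiplier per constraint. \citet{DHa} expressed its coefficients through elementary symmetric polynomials and computed the multipliers by a coordinate descent, SPOT, that visits all $K$ of them in every sweep. Their local rate and Monte Carlo theory are stated in terms of the set of positive multipliers. That set is left undetermined there and in the later applications of the program \citep{DHb,DHc}. \citet{RHPA} report tight constraints in numerical examples with $K=3$, but we know of no theorem that identifies them for general $K$.

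We identify the binding constraints in several regimes, for the independent model and the average-power criterion of \citet{DHa}. The starting point is to describe a policy by the set $T$ of hypotheses that it \emph{retains}. With $g$ the alternative density and $w_i=1/g(u_i)$, the optimal policy chooses $T$ to maximise
\[
\sum_{m=1}^K\lambda_m\,e_m(w_i:i\in T)-|T|,
\]
where $e_m$ is the $m$th elementary symmetric polynomial and the $\lambda_m\ge0$ are rescaled multipliers. This function is supermodular, so the policy is monotone in every $p$-value (Theorem~\ref{thm:mono}). For fixed $K$ and strong signals, single terms dominate the sum, and the $K$ coupled optimality conditions become a triangular recursion that does not involve $K$ (Theorem~\ref{thm:rec}).

For likelihood-ratio tests that obey the central limit theorem, and $\alpha<1/2$, the recursion stops after two steps. Writing $X_i=\Phi^{-1}(1-u_i)$, its outcome is the \emph{pair rule}:
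\begin{equation}
\label{eq:pair}
\text{reject }H_i\quad\Longleftrightarrow\quad X_i>z_\alpha\ \text{ and }\ X_i+X_j>c_\alpha\ \text{ for every }j\ne i .
\end{equation}
At $\alpha=0.05$ the constants are about $1.645$ and $1.99$. The recursion stops because of an exact inequality: a rule of this form that is calibrated for one and two independent nulls is strictly conservative for every larger number (Theorem~\ref{thm:pair}).

For one-sided normal tests with a large shift we let $K$ grow as well, and find a sharp threshold for the two-constraint structure (Theorem~\ref{thm:grow}). At $\alpha=0.05$ the structure holds when the limiting power of Bonferroni's procedure is above about $63\%$, and fails when that limit is positive but below this value. In the first case we obtain the exact asymptotic power lost to multiplicity. The pair rule attains it, whereas Hommel's procedure loses more by a factor exponential in the shift (Theorem~\ref{thm:price}). The same two constraints bind at any fixed shift and $K$ when the level is small (Theorem~\ref{thm:small}).

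For $K=2$, rule \eqref{eq:pair} is the consonant sum test of \citet{BRVW}, which \citet{HKR} showed to maximise any-discovery power among weakly monotone procedures. What is new is that the same two constants serve for every $K$, and that the rule is the limit of the unrestricted optimum. \citet{KHR} calibrate consonant closed tests one intersection size at a time. Our recursion has that bottom-up form, but is derived from the optimum and not imposed on it. Letting the large $p$-values set the threshold is also the idea of adaptive Bonferroni procedures \citep{FG}. The lattice argument we use is due to \citet{topkis}, and the sign-change argument is classical \citep{karlin}.

\section{Problem formulation}
\label{sec:form}

\subsection{Setup and notation}

Let $K\ge2$, $[K]=\{1,\ldots,K\}$ and $0<\alpha<1$. The $p$-values $u_1,\ldots,u_K$ are independent. Each is uniform under its null, and has density $g$ and distribution function $G$ under its alternative.

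\begin{assumption}
\label{as:g}
The density $g$ is finite, positive and strictly decreasing on $(0,1)$.
\end{assumption}

This is assumed throughout, and is weaker than the regularity conditions of \citet{DHa}. We write $\pr_S$ for the law under which $S\subseteq[K]$ is the set of true nulls, and $E$ for expectation under $\pr_\emptyset$. The density of $\pr_S$ relative to $\pr_\emptyset$ is $w_S=\prod_{i\in S}w_i$, where $w_i=1/g(u_i)$.

A policy is a measurable, possibly randomised, choice of the retained set $T\subseteq[K]$. It is \emph{valid} if $\pr_S(S\not\subseteq T)\le\alpha$ for every $S$, and \emph{optimal} if it maximises the average power $\Pi_K=1-E|T|/K$ among valid policies. Let $F_m$ be the average of $\pr_S(S\not\subseteq T)$ over $|S|=m$. Our index counts true nulls, so $F_m$ is the $F_{K-m}$ of \citet{DHa}.

We write $\phi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail, and set $z_\alpha=\Phi^{-1}(1-\alpha)$. In the \emph{normal model}, the score $X_i=\Phi^{-1}(1-u_i)$ is $N(\theta,1)$ under the alternative, with $\theta>0$. Then $w_i=\exp(\theta^2/2-\theta X_i)$.

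\subsection{Lagrangian dual}

For $\lambda\in[0,\infty)^K$ define
\[
\Psi_\lambda(T)=\sum_{\emptyset\ne J\subseteq T}\lambda_{|J|}w_J-|T| .
\]
Since $E\{w_JI(J\subseteq T)\}=\pr_J(J\subseteq T)$, every policy satisfies
\begin{equation}
\label{eq:lag}
K\Pi_K+\sum_{m=1}^K\binom Km\lambda_m(\alpha-F_m)
=K-(1-\alpha)\sum_{m=1}^K\binom Km\lambda_m+E\Psi_\lambda(T).
\end{equation}
Let $T_\lambda(\vec u)$ be the smallest maximiser of $\Psi_\lambda$, and $F_m(\lambda)$ its error rates. This is the policy of \citet{DHa} with $\lambda_m=K\mu_{K-m}/\binom Km$. A summed form of their coefficients equivalent to $\Psi_\lambda$ appears in \citet{DHc}.

For $M\le K$, call $\lambda$ an \emph{$M$-solution} if $\lambda_m=0$ for $m>M$, and $F_m(\lambda)\le\alpha$ for $m\le M$ with equality whenever $\lambda_m>0$. The $K$-solutions are the optimal multipliers.

\begin{lemma}
\label{lem:dual}
\emph{(a)} The set $T_\lambda(\vec u)$ is well defined, and is the only maximiser for almost every $\vec u$. Each $F_m(\lambda)$ is continuous.
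\emph{(b)} An $M$-solution exists for every $M\le K$.
\emph{(c)} If an $M$-solution also has $F_m(\lambda)\le\alpha$ for all $m>M$, then $T_\lambda$ is the optimal policy, which is unique up to null sets.
\end{lemma}

This is the duality of \citet{RHPA}; Section~\ref{pf:dual} gives a short proof under Assumption~\ref{as:g}. Our object of study is the \emph{binding set}
\[
\B=\{m\in[K]:\text{the optimal policy has }F_m=\alpha\}.
\]
Every optimal multiplier vanishes outside $\B$.

\section{Main results}
\label{sec:main}

\subsection{Monotonicity in the $p$-values}

\citet{DHa} proved monotonicity in the multipliers, and cautioned that the rejection regions might not be monotone in the data. In fact they always are.

\begin{theorem}
\label{thm:mono}
Let $\lambda\ge0$, and let $\vec u\le\vec u'$ componentwise.
\begin{enumerate}
\item[(a)] $T_\lambda(\vec u)\subseteq T_\lambda(\vec u')$.
\item[(b)] If $u_i=u_i'$ for all $i\in T_\lambda(\vec u')$, then $T_\lambda(\vec u)=T_\lambda(\vec u')$.
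\item[(c)] For optimal $\lambda$, the policy $T_\lambda$ controls the FWER at level $\alpha$ for all independent $p$-values in $(0,1)$ whose distribution functions are at most the uniform one for true nulls, and at most $G$ for the others.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:dual}. By (c), conservative nulls are harmless, and so are unequal alternatives that are weaker than assumed. By (b), once a hypothesis is rejected, making its $p$-value smaller changes no decision.

\subsection{The pair rule}

For independent standard normal $X_1,\ldots,X_m$, put $f_1(s,t)=\bar\Phi(s)$ and
\[
f_m(s,t)=\pr\Bigl(\max_{i\le m}X_i>s,\ \max_{i\le m}X_i+\min_{i\le m}X_i>t\Bigr),\qquad m\ge2 .
\]

\begin{theorem}
\label{thm:pair}
Let $0<\alpha<1/2$. The equation $f_2(z_\alpha,c)=\alpha$ has a unique root $c_\alpha$, and $0<c_\alpha<2z_\alpha$. Moreover,
\begin{equation}
\label{eq:slack}
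\sup_{m\ge3}f_m(s,t)<\alpha\quad\text{for all $(s,t)$ in a neighbourhood of $(z_\alpha,c_\alpha)$.}
\end{equation}
For every $K$, the pair rule \eqref{eq:pair} controls the FWER at level $\alpha$ for $p$-values in $(0,1)$, provided that the null $p$-values are mutually independent and stochastically no smaller than uniform. Nothing is required of the other $p$-values.
\end{theorem}

The proof is in Section~\ref{pf:pair}. The strict inequality needs $\alpha<1/2$, since symmetry gives $f_m(0,0)=1/2$ for all $m$.

\subsection{Strong signals with fixed $K$}

\begin{assumption}[Strong signals]
\label{as:strong}
The densities $g_n$ satisfy Assumption~\ref{as:g}, and
\[
\{\log g_n(u)+a_n\}/b_n\to\eta(u),\qquad 0<u<1,
\]
for some constants $a_n$ and $b_n\to\infty$. Here $\eta$ is continuous and strictly decreasing, with $\eta(0+)=\infty$.
\end{assumption}

Write $\eta_i=\eta(u_i)$. Given $\tau_1,\tau_2,\ldots\in[-\infty,\infty)$, the \emph{sum rule} rejects $H_i$ when $\sum_{j\in J}\eta_j>\tau_{|J|}$ for every set $J$ containing $i$. We choose the constants in turn. Given $\tau_1,\ldots,\tau_{m-1}$, apply the rule with $\tau_m=-\infty$ to $m$ independent uniform $p$-values, and let $\beta_m$ be the probability that it rejects something. Thus $\beta_1=1$. If $\beta_m\le\alpha$, keep $\tau_m=-\infty$. Otherwise let $\tau_m$ be the smallest value that lowers this probability to $\alpha$. The sequences $\beta_m$ and $\tau_m$ depend only on $\eta$ and $\alpha$.

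\begin{theorem}[Triangular recursion]
\label{thm:rec}
Under Assumption~\ref{as:strong}, fix $K$ and $\alpha$. For all large $n$,
\[
\{m\le K:\beta_m>\alpha\}\subseteq\B\subseteq\{m\le K:\beta_m\ge\alpha\}.
\]
The set of $\vec u$ on which the optimal policy differs from the sum rule has Lebesgue measure tending to zero.
\end{theorem}

\begin{corollary}
\label{cor:ex}
\begin{enumerate}
\item[(a)] Let each $u_i$ be the likelihood-ratio $p$-value from $n$ independent observations, for testing $P_0$ against a mutually absolutely continuous $P_1$. Suppose that under $P_0$ the log-likelihood ratio has a continuous distribution and finite variance. For fixed $K$ and $\alpha<1/2$, we have $\B=\{1,2\}$ for all large $n$, and the limiting rule is the pair rule.
\item[(b)] Consider two-sided normal tests, with $g(u)=e^{-\theta^2/2}\cosh\{\theta\Phi^{-1}(1-u/2)\}$. For every $\alpha$ and $L$ there is a $K$ such that $|\B|\ge L$ for all large $\theta$.
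\item[(c)] For every $K$ and $\alpha$ there is a density $g$ with $\B=[K]$. It can be taken bounded, bounded away from zero, and with slope bounded away from zero.
\end{enumerate}
\end{corollary}

The proofs are in Section~\ref{pf:rec}. Part (c) shows that the regularity conditions of \citet{DHa} do not by themselves allow any constraint to be dropped.

\subsection{A sharp threshold when $K$ grows}

We now work in the normal model, and let $K=K(\theta)\ge2$ vary so that
\begin{equation}
\label{eq:window}
\theta\to\infty,\qquad \theta-(2\log K)^{1/2}\to x\in(-\infty,\infty].
\end{equation}
Fixed $K$ is a case of $x=\infty$. Under \eqref{eq:window}, the power of Bonferroni's procedure tends to $\Phi(x)$.

\begin{theorem}
\label{thm:grow}
In the normal model, let $0<\alpha<1/2$ and suppose that \eqref{eq:window} holds.
\begin{enumerate}
\item[(a)] If $x>c_\alpha-z_\alpha$, then $\B=\{1,2\}$ for all large $\theta$. Every optimal multiplier satisfies
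\[
\lambda_1=e^{\theta z_\alpha-\theta^2/2+o(\theta)},\qquad
\lambda_2=e^{\theta c_\alpha-\theta^2+o(\theta)}.
\]
\item[(b)] If $x<c_\alpha-z_\alpha$, then $\B\subseteq\{2,\ldots,M\}$ for all large $\theta$, where $M$ depends only on $\alpha$ and $x$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{pf:grow}. Although $\theta$ must be large, the conclusion is exact: in (a), the other $K-2$ multipliers equal zero. At $\alpha=0.05$, numerical integration gives $c_\alpha-z_\alpha\approx0.34$ and $\Phi(c_\alpha-z_\alpha)\approx0.63$.

\begin{remark}
The threshold has a simple meaning. The smallest score among the alternatives is close to $x$, so the pair condition acts as a second marginal cutoff, at $c_\alpha-x$. When this exceeds $z_\alpha$, the constraint with one true null has no work left to do.
\end{remark}

\subsection{Small levels}

The same two constraints appear without strong signals.

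\begin{theorem}
\label{thm:small}
In the normal model, fix any $\theta>0$ and $K\ge2$. Then $\B=\{1,2\}$ for all sufficiently small $\alpha$. As $\alpha\to0$, the optimal policy satisfies $F_m/\alpha\to m2^{1-m}$ for $m=1,\ldots,K$.
\end{theorem}

The proof is in Section~\ref{pf:small}.

\subsection{The power lost to multiplicity}

Testing each hypothesis at level $\alpha$ without adjustment has power $G(\alpha)$, which no valid policy can exceed. We call $G(\alpha)-\Pi_K$ the \emph{loss} of a policy.

\begin{theorem}
\label{thm:price}
Under the conditions of Theorem~\ref{thm:grow}\emph{(a)}, the optimal policy and the pair rule both have loss
\begin{equation}
\label{eq:price}
\{C_\alpha+o(1)\}\,\frac{K-1}{\theta}\,e^{\theta c_\alpha-\theta^2},
\qquad C_\alpha=\int_{z_\alpha}^\infty\phi(y)\phi(c_\alpha-y)\,dy .
\end{equation}
The loss of Hommel's procedure exceeds this by a factor of at least $e^{\theta\{\Delta+o(1)\}}$, where $\Delta=z_{\alpha/2}+\min(x,z_\alpha)-c_\alpha>0$.
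\end{theorem}

The proof is in Section~\ref{pf:price}. The pair rule does not use $\theta$, so in this regime knowledge of the alternative does not improve even the leading constant of the loss. The comparison extends to Hochberg's and Holm's procedures, whose rejections are contained in Hommel's. For fixed $K$ and $\alpha=0.05$, $\Delta\approx1.62$.

\section{Applications}
\label{sec:apps}

\subsection{Computing the optimal policy}

Lemma~\ref{lem:dual}(c) suggests solving for two multipliers, checking the remaining error rates once, and enlarging $M$ only if the check fails. With exact error rates, the first attempt succeeds in the regimes of Corollary~\ref{cor:ex}(a) and Theorems~\ref{thm:grow}(a) and~\ref{thm:small}. With two multipliers, running sums of $w_i$ and $w_i^2$ give $T_\lambda(\vec u)$ in $O(K)$ operations after sorting.

\subsection{Censored $p$-values in replication studies}

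\citet{DHa} apply SPOT to the $21$ replications of \citet{camerer}, six of whose $p$-values are reported only as below $0.001$. They check two substitutions for these and leave the intermediate values open. All six hypotheses are rejected when the value $0.001$ is used. By Theorem~\ref{thm:mono}(b), which holds for simulated multipliers too, the rejection set is the same for every choice of the six values in $(0,0.001]$. It follows that SPOT's additional discoveries cannot be credited to the size of these six $p$-values. Once they are rejected, only the other fifteen matter.

\section{Discussion}
\label{sec:disc}

\subsection{Summary of contributions}

For fixed $K$ and strong signals, a triangular recursion determines which family-wise error constraints bind, apart from ties $\beta_m=\alpha$. For the likelihood-ratio tests of Corollary~\ref{cor:ex}(a), at levels below $1/2$, the answer is the two constraints with the fewest true nulls. In the normal model this persists for growing $K$ up to a sharp threshold, and within that range the pair rule has asymptotically minimal loss.

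\subsection{Limitations}

We give no explicit bound on how large $n$ or $\theta$, or how small $\alpha$, must be. In particular, we have not determined $\B$ in the simulation settings of \citet{DHa}. Theorem~\ref{thm:grow} does not cover $x=c_\alpha-z_\alpha$ or $x=-\infty$. Its proof uses the symmetry of the extreme normal scores, and we do not claim it for other models.

All optimality statements concern power when every null is false. The pair rule is conservative when many nulls are true, since $f_m(z_\alpha,c_\alpha)\to0$, and a single $p$-value near one can block all its rejections. By Theorem~\ref{thm:rec}, the optimal policy inherits this behaviour in the limit, which should be weighed when the criterion is chosen.

\subsection{Extensions}

It is natural to ask whether, in the normal model with $\alpha<1/2$, the set $\B$ always consists of one integer or two consecutive integers. This would reduce the dual search to two multipliers for all $\theta$ and $K$. Corollary~\ref{cor:ex}(b) shows that the analogous statement for two-sided tests is false.

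\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\Large Supplementary Material\end{center}

\section{Proofs}

\subsection{Proofs of Lemma~\ref{lem:dual} and Theorem~\ref{thm:mono}}
\label{pf:dual}

Let $\Psi$ and $\Psi'$ denote $\Psi_\lambda$ at $\vec u$ and at $\vec u'\ge\vec u$, so that $w\le w'$. For any sets $T$ and $T'$,
\[
\Psi'(T\cup T')-\Psi'(T')\ge\Psi(T)-\Psi(T\cap T').
\]
Indeed, both sides contain $-|T\setminus T'|$. The left side sums $\lambda_{|J|}w'_J$ over the subsets $J$ of $T\cup T'$ not contained in $T'$. The right side sums $\lambda_{|J|}w_J$ over those of them that lie in $T$. If $T'$ maximises $\Psi'$, the left side is at most zero. Hence
\begin{equation}
\label{eq:lattice}
T\text{ maximises }\Psi\ \text{ and }\ T'\text{ maximises }\Psi'\quad\Longrightarrow\quad T\cap T'\text{ maximises }\Psi .
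\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
(a) By \eqref{eq:lattice} with $\vec u=\vec u'$, the maximisers are closed under intersection, so there is a smallest one. A second maximiser would have a different size. For $|T|\ne|T'|$, the difference $\Psi(T)-\Psi(T')$ is a polynomial in $w$ with nonzero constant term. The $w_i$ are independent and atomless, so by Fubini's theorem it vanishes with probability zero. Where the maximiser is unique it is locally constant in $\lambda$, and bounded convergence gives continuity of $F_m$.

(b) Let $h(\lambda)$ be the value of \eqref{eq:lag} at $T_\lambda$. It is a maximum of affine functions of $\lambda$, with subgradient $\{\binom Km(\alpha-F_m(\lambda))\}_m$. This subgradient is continuous, so it is the gradient. The policy $T\equiv[K]$ gives $h(\lambda)\ge\alpha\sum_m\binom Km\lambda_m$. Thus $h$ attains its minimum over the $\lambda\ge0$ supported on $[M]$, and the first-order conditions say that a minimiser is an $M$-solution.

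(c) The policy $T_\lambda$ is symmetric, hence valid, and its power is $h(\lambda)/K$. By \eqref{eq:lag}, every valid policy has $K\Pi_K\le h(\lambda)$, with equality only if it maximises $\Psi_\lambda$ almost surely. Now apply (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Part (a) follows from \eqref{eq:lattice} and the minimality of $T_\lambda(\vec u)$. In (b), both sets lie in $T_\lambda(\vec u')$ by (a), and $\Psi=\Psi'$ on the subsets of that set. So both are the smallest maximiser of the same function. For (c), the quantile coupling places the given $p$-values componentwise above $p$-values with law $\pr_S$, where $S$ is the set of true nulls. By (a), every false rejection at the former is also made at the latter.
\end{proof}

We shall repeatedly use two bounds on the retained set:
\begin{align}
\lambda_{|J|}w_J>|J|\quad&\Longrightarrow\quad J\subseteq T_\lambda,\label{eq:in}\\
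\textstyle\sum_{J\ni i}\lambda_{|J|}w_J\le1\quad&\Longrightarrow\quad i\notin T_\lambda.\label{eq:out}
\end{align}
If the first failed, adding $J$ to $T_\lambda$ would increase $\Psi_\lambda$. If the second failed, deleting $i$ would give a smaller maximiser.

\subsection{Proof of Theorem~\ref{thm:pair}}
\label{pf:pair}

\emph{Step 1: the constant.}
The function $t\mapsto f_2(z_\alpha,t)$ is continuous and strictly decreasing. At $t=0$ it is the probability that the score of larger modulus exceeds $z_\alpha$, namely $2\alpha(1-\alpha)>\alpha$. At $t=2z_\alpha$ it equals $\bar\Phi(2^{1/2}z_\alpha)<\alpha$. This proves the assertions about $c_\alpha$.

\emph{Step 2: a moment representation.}
Let $t>0$ and $s\ge t/2$. Conditioning on the largest score gives, for all $m\ge1$,
\begin{equation}
\label{eq:moment}
f_m(s,t)=\int_s^\infty m\{\Phi(v)-\Phi(t-v)\}^{m-1}\phi(v)\,dv=\int_0^1my^{m-1}\omega(y)\,dy .
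\end{equation}
Here $y=\Phi(v)-\Phi(t-v)$ maps $[t/2,\infty)$ increasingly onto $[0,1)$, and
\[
\omega(y)=\frac{I(v>s)\,\phi(v)}{\phi(v)+\phi(t-v)}=\frac{I(v>s)}{1+e^{tv-t^2/2}} .
\]
Since $\omega(1-)=0$, we have $f_m(s,t)\to0$ as $m\to\infty$. Taking $s=t/2$ and using symmetry,
\begin{equation}
\label{eq:mid}
\max_{i\le m}X_i+\min_{i\le m}X_i\to0\quad\text{in probability.}
\end{equation}

\emph{Step 3: two sign changes.}
Take $(s,t)=(z_\alpha,c_\alpha)$, so that $s>t/2>0$. Then $\omega$ vanishes on an interval $(0,y_0)$ with $y_0>0$, and decreases strictly to zero on $(y_0,1)$. As $\int\omega=f_1=\alpha$, there is a $y_1\in(y_0,1)$ such that $\omega-\alpha$ is positive on $(y_0,y_1)$ and negative outside $[y_0,y_1]$.

For $m\ge3$, let $\ell$ be the affine function that agrees with $my^{m-1}$ at $y_0$ and $y_1$. By strict convexity, $my^{m-1}-\ell(y)$ has the opposite sign to $\omega(y)-\alpha$ for almost every $y$. The equalities $f_1=f_2=\alpha$ say that $\omega-\alpha$ is orthogonal to every affine function. Therefore
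\[
f_m(z_\alpha,c_\alpha)-\alpha=\int_0^1\{\omega(y)-\alpha\}\{my^{m-1}-\ell(y)\}\,dy<0 .
\]

\emph{Step 4: conclusion.}
By \eqref{eq:mid} there is an $m_0$ such that $f_m(s,t)<\alpha/2$ for all $m>m_0$, all $s$ and all $t\ge c_\alpha/2$. The finitely many remaining $f_m$ are continuous, which gives \eqref{eq:slack}. If the pair rule rejects one of $m$ true nulls, the null scores lie in the event that defines $f_m(z_\alpha,c_\alpha)$. This event is increasing in those scores, so its probability is at most $f_m(z_\alpha,c_\alpha)\le\alpha$. \qed

\subsection{Proofs of Theorem~\ref{thm:rec} and Corollary~\ref{cor:ex}}
\label{pf:rec}

The following lemma covers both fixed and growing $K$. We use the convention $0\cdot\infty=0$.

\begin{slemma}[Limits of $M$-solutions]
\label{lem:limit}
Under Assumption~\ref{as:strong}, fix $M$ and let $K=K_n\ge M$. Suppose that $x_n=(a_n-\log K_n)/b_n\to x$, where $x=\infty$ or $x$ lies in the range of $\eta$. Let $\lambda=\lambda^{(n)}$ be $M$-solutions, and put $t_m^{(n)}=(\log\lambda_m+ma_n)/b_n$. Every subsequence has a further subsequence along which $t^{(n)}\to t\in[-\infty,\infty)^M$ and the following holds.

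For $k\le M$, with $\pr_{[k]}$-probability tending to one, $T_\lambda$ rejects a hypothesis $i\in[k]$ exactly when
\begin{equation}
\label{eq:limit}
\sum_{j\in J}\eta_j+(m-|J|)x>t_m\quad\text{for all $m\le M$ and all $J\subseteq[k]$ with $i\in J$, $|J|\le m$.}
\end{equation}
Let $\Gamma_k$ be the probability that \eqref{eq:limit} holds for some $i\in[k]$. Then $F_k(\lambda)\to\Gamma_k$. In particular $\Gamma_k\le\alpha$, with equality if $t_k>-\infty$.
\end{slemma}

\begin{proof}
Put $\eta^{(n)}_j=\{\log g_n(u_j)+a_n\}/b_n$. Then
\[
\lambda_{|J|}w_J=\exp\Bigl\{b_n\Bigl(t^{(n)}_{|J|}-\sum_{j\in J}\eta_j^{(n)}\Bigr)\Bigr\}.
\]
If $t_m^{(n)}\to\infty$ along a subsequence, \eqref{eq:in} with $J=[m]$ gives $F_m\to0$, although $\lambda_m>0$. This is impossible, so the $t_m^{(n)}$ are bounded above and we may pass to a limit $t$. Condition on the null $p$-values. Almost surely, none of the comparisons in \eqref{eq:limit} is a tie.

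\emph{Retention.} Suppose that \eqref{eq:limit} fails at $(m,J)$. If $|J|=m$, then \eqref{eq:in} retains $i$ for large $n$. Otherwise $x$ is finite, and the inequality still fails strictly with $x+\delta$ in place of $x$, for some $\delta>0$. Choose an interval $I$ on which $\eta\in[x+\delta/3,x+2\delta/3]$. By monotonicity, $\eta^{(n)}\in[x+\delta/4,x+\delta]$ on $I$ for large $n$, and so
\[
K_n\int_Ig_n\ge|I|\exp\{b_n(x+\delta/4-x_n)\}\to\infty .
\]
With probability tending to one, at least $M$ alternatives therefore have $p$-values in $I$. Adjoin $m-|J|$ of them to $J$ and apply \eqref{eq:in}.

\emph{Rejection.} Suppose that \eqref{eq:limit} holds. Each alternative has $Ew_j=1$. The conditional expectation of the sum in \eqref{eq:out} is thus at most
\[
\sum_{m,J}\lambda_mw_JK_n^{m-|J|}
=\sum_{m,J}\exp\Bigl[b_n\Bigl\{t_m^{(n)}-\sum_{j\in J}\eta_j^{(n)}-(m-|J|)x_n\Bigr\}\Bigr]\to0,
\]
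where $(m,J)$ ranges as in \eqref{eq:limit}. By Markov's inequality and \eqref{eq:out}, $i$ is rejected with probability tending to one.

Bounded convergence gives $F_k\to\Gamma_k$, and the last assertion follows from the definition of an $M$-solution.
\end{proof}

In the proofs of Theorems~\ref{thm:rec} and~\ref{thm:grow} it suffices to establish the conclusions along the subsequences that this lemma provides.

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Since $ug_n(u)\le1$, we have $\liminf a_n/b_n\ge\eta(u)$ for every $u$. Hence $x=\infty$. Apply Lemma~\ref{lem:limit} with $M=K$. Then \eqref{eq:limit} is the sum rule with constants $t$.

We show by induction on $m$ that the sum rules with constants $(t_1,\ldots,t_m)$ and $(\tau_1,\ldots,\tau_m)$, all later constants being $-\infty$, agree almost everywhere for any number of $p$-values. Assume this for $m-1$. Let $A$ be the event that defines $\beta_m$, and $\Sigma=\eta_1+\cdots+\eta_m$. Then $\Gamma_m=\pr(A,\ \Sigma>t_m)$. If $t_m=-\infty$, then $\Gamma_m=\beta_m\le\alpha$. Otherwise $\Gamma_m=\alpha\le\beta_m$. In both cases
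\[
\pr(A,\ \Sigma>t_m)=\min(\alpha,\beta_m)=\pr(A,\ \Sigma>\tau_m).
\]
These two events are nested, so they agree almost everywhere. If a hypothesis passes all its tests of size below $m$, then $A$ occurs for every $m$-set containing it. Its tests of size $m$ therefore have the same outcome under $t_m$ and $\tau_m$, which completes the induction.

Taking $k=K$ in the lemma gives convergence in Lebesgue measure. If $\beta_m>\alpha$, then $t_m>-\infty$, so eventually $\lambda_m>0$ and $m\in\B$. If $\beta_m<\alpha$, then $F_m\to\beta_m$, so eventually $m\notin\B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
(a) Here $\log g_n(u)$ is the upper $u$-quantile of the null distribution of the log-likelihood ratio of the sample. It is strictly decreasing, because that distribution has no atoms. By the central limit theorem, Assumption~\ref{as:strong} holds with $\eta(u)=\Phi^{-1}(1-u)$. The recursion gives $\tau_1=z_\alpha$, $\beta_2=1-(1-\alpha)^2>\alpha$ and $\tau_2=c_\alpha$. By Theorem~\ref{thm:pair} and induction, $\beta_m=f_m(z_\alpha,c_\alpha)<\alpha$ and $\tau_m=-\infty$ for all $m\ge3$.

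(b) Assumption~\ref{as:strong} holds with $a=\theta^2/2$, $b=\theta$ and $\eta(u)=\Phi^{-1}(1-u/2)>0$. Suppose that only finitely many $\beta_m$ exceed $\alpha$. Then $\max_m\tau_m<\infty$, and every hypothesis whose score $\eta_i$ exceeds this maximum is rejected. Hence $\beta_m\to1$, a contradiction. Now apply Theorem~\ref{thm:rec} with $K$ large.

(c) Put $q_m=1-(1-\alpha)^{1/m}$. Choose $p>0$ such that $(q_{m-1}/q_m)^p>K$ for $2\le m\le K$, and let
\[
g_n(u)\propto\exp\{n^2\arctan(u^{-p}/n)-u\}.
\]
This density is bounded and bounded away from zero, and $|g_n'|\ge g_n$. It satisfies Assumption~\ref{as:strong} with $b_n=n$ and $\eta(u)=u^{-p}$. If $\tau_j$ is finite, then $\alpha\le\pr(j\max_{i\le j}\eta_i>\tau_j)$, which gives $\tau_j\le j\eta(q_j)$. So for $2\le m\le K$ we have $\max_{j<m}\tau_j\le K\eta(q_{m-1})<\eta(q_m)$. As the scores are positive,
\[
\beta_m\ge\pr\Bigl\{\max_{i\le m}\eta_i>K\eta(q_{m-1})\Bigr\}>\pr\Bigl\{\max_{i\le m}\eta_i>\eta(q_m)\Bigr\}=\alpha .
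\]
Theorem~\ref{thm:rec} gives $\B=[K]$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grow}}
\label{pf:grow}

Use Lemma~\ref{lem:limit} with $a=\theta^2/2$, $b=\theta$ and $\eta_i^{(n)}=\eta_i=X_i$, indexing by $\theta$. Put $d=\theta-(2\log K)^{1/2}<\theta$. Then $x_\theta=\theta/2-(\log K)/\theta=d-d^2/(2\theta)$, which tends to $x$. Applying \eqref{eq:in} to single nulls and to pairs of nulls gives, for every $k\le K$,
\begin{equation}
\label{eq:unif}
F_k(\lambda)\le f_k\bigl(t_1^{(\theta)},\ t_2^{(\theta)}-\theta^{-1}\log2\bigr).
\end{equation}

\begin{proof}[Proof of part (a)]
Take any $2$-solutions, and put $r=\max(t_1,t_2-x)$. By \eqref{eq:limit}, $\Gamma_1=\bar\Phi(r)$ and $\Gamma_2=f_2(r,t_2)$. Hence $r\ge z_\alpha$.

If $r=t_2-x$, then $t_2\ge z_\alpha+x>c_\alpha$. This gives $\Gamma_2\le f_2(z_\alpha,t_2)<\alpha$ with $t_2$ finite, contrary to the lemma. So $r=t_1$, which is then finite, and $\Gamma_1=\alpha$ gives $t_1=z_\alpha$. Next, $\Gamma_2\le\alpha$ forces $t_2\ge c_\alpha$. Thus $t_2$ is finite, $\Gamma_2=\alpha$ and $t_2=c_\alpha$.

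For large $\theta$, both multipliers are therefore positive and $F_1=F_2=\alpha$. By \eqref{eq:unif} and \eqref{eq:slack}, $F_k<\alpha$ for all $3\le k\le K$ at once. Lemma~\ref{lem:dual}(c) gives $\B=\{1,2\}$. Every optimal multiplier is then a $2$-solution, and so has the stated form.
\end{proof}

\begin{proof}[Proof of part (b)]
\emph{Step 1: choice of $M$.}
For independent standard normal scores, put $Y_j=(x-X_j)_+$. Let $\rho<1$ be the mean of $e^{-Y_j}$, and set
\[
L_0=\log\Bigl(\alpha^{-1}e^{1/2}\sup_{m\ge1}m\rho^{m-1}\Bigr).
\]
Write $X_{(1)}\le\cdots\le X_{(k)}$ for the order statistics of $k$ such scores. Since $\pr(X_{(k)}+X_{(1)}>0)=1/2>\alpha$, we can choose $k_0\ge3$, then $\delta>0$ and $L<\infty$, so that for $k=k_0$
\begin{equation}
\label{eq:k0}
\pr\Bigl(X_{(k)}>L_0,\ \ X_{(k)}+X_{(1)}>\delta,\ \ X_{(k)}-\sum_{j\le k}Y_j>-L\Bigr)>\alpha .
\end{equation}
By \eqref{eq:mid}, and because $X_{(2)}\to-\infty$ in probability, there is an $M\ge k_0$ such that for all $k>M$
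\begin{equation}
\label{eq:M}
\pr(X_{(k)}+X_{(1)}\ge\delta)<\frac\alpha2,\qquad
\pr(X_{(k)}+X_{(1)}+X_{(2)}\ge2x-L-2)<\frac\alpha2 .
\end{equation}
This $M$ depends only on $\alpha$ and $x$. Take $M$-solutions. Put $\kappa_m=t_m-(m-1)x$, and let $\kappa=\max_m\kappa_m$ be attained at $m_1$. The inequalities \eqref{eq:limit} become
\begin{equation}
\label{eq:kappa}
X_i+\sum_{j\in J\setminus\{i\}}(X_j-x)>\kappa_m .
\end{equation}
They all hold if $X_i-\sum_{j\le k,\,j\ne i}Y_j>\kappa$. When $k=m_1$ this condition is also necessary: take $m=m_1$ and $J=\{i\}\cup\{j\le k:Y_j>0\}$.

\emph{Step 2: bounds on $\kappa$.}
We have $\Gamma_1=\bar\Phi(\kappa)$, so $\kappa\ge z_\alpha$. If $\kappa=z_\alpha$, the sufficient condition above gives $\Gamma_2\ge f_2(z_\alpha,z_\alpha+x)$. This exceeds $\alpha$, because $z_\alpha+x<c_\alpha$. Hence $\kappa>z_\alpha$, and $F_1<\alpha$ for large $\theta$.

Since $t_{m_1}$ is finite, the necessary condition and Markov's inequality give $\alpha=\Gamma_{m_1}\le m_1e^{-\kappa}e^{1/2}\rho^{m_1-1}$. Thus $\kappa\le L_0$.

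\emph{Step 3: some higher multiplier is large.}
Suppose that $t_2\le\delta$ and that $\kappa_m\le-L$ for all $3\le m\le M$. On the event in \eqref{eq:k0}, the largest score then satisfies every inequality \eqref{eq:kappa}. The first condition in \eqref{eq:k0} covers $m\le2$ with $|J|=1$, the second covers $m=|J|=2$, and the third covers $m\ge3$. This gives $\Gamma_{k_0}>\alpha$, which is impossible. So either $t_2>\delta$, or $\kappa_m>-L$ for some $3\le m\le M$.

\emph{Step 4: the constraints with $k>M$ are slack.}
In the first case, \eqref{eq:unif} and \eqref{eq:M} give $F_k<\alpha/2$ for all $k>M$ and large $\theta$.

In the second case, each score, null or not, is at most $x+1/M$ with probability at least $\Phi(x+1/M-\theta)$. Also $K\Phi(x+1/M-\theta)=e^{\theta/M+o(\theta)}\to\infty$. So at least $M$ scores are this small with probability tending to one, uniformly in the configuration. Suppose that this happens, and that the $k$ null scores satisfy $X_{(k)}+X_{(1)}+X_{(2)}<2x-L-2$. For any null $i$, let $J$ consist of $i$, the two other nulls with the smallest scores, and $m-3$ further hypotheses with scores at most $x+1/M$. Then
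\[
\sum_{j\in J}X_j<(2x-L-2)+(m-3)x+1<t_m-1 ,
\]
and \eqref{eq:in} retains $i$ for large $\theta$. By \eqref{eq:M}, $F_k\le\alpha/2+o(1)$ uniformly in $k>M$.

In both cases Lemma~\ref{lem:dual}(c) applies, and $\B\subseteq\{2,\ldots,M\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}
\label{pf:small}

For $\nu\ge0$ let $D(\nu)=Ee^{-\nu w_1}$ and $\varrho(\nu)=E(w_1e^{-\nu w_1})/D(\nu)$. The function $\varrho$ is the mean of an exponentially tilted lognormal law, so it decreases continuously and strictly from $1$ to $0$. Let $\varrho(\nu_*)=1/2$. On the rectangle $z_\alpha-1\le s\le z_\alpha$, $\nu_*/2\le\nu\le2\nu_*$, consider the multipliers
\[
\lambda_1=e^{\theta s-\theta^2/2},\qquad\lambda_2=\lambda_1\nu\theta/z_\alpha,\qquad\lambda_m=0\quad(m\ge3).
\]

\emph{Step 1: the error rates.}
By \eqref{eq:in}, every score below $s$ is retained. Under $\pr_{[m]}$, the event that $X_1$ and some other score both reach $s$ has probability $o\{\bar\Phi(s)\}$ as $\alpha\to0$. When all other scores are below $s$, hypothesis $1$ is rejected exactly when $w_1(\lambda_1+\lambda_2W)\le1$, where $W=\sum_{j\ne1}w_j$. Hence
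\[
F_m=m\int\bar\Phi\bigl\{s+\theta^{-1}\log(1+\nu\theta W/z_\alpha)\bigr\}\,d\!\pr_{[m]}+o\{\bar\Phi(s)\}.
\]
Now $\bar\Phi(s+\epsilon)/\bar\Phi(s)\to e^{-y}$ when $s\to\infty$ and $s\epsilon\to y\ge0$. The integrand divided by $\bar\Phi(s)$ is at most one and differs from $e^{-\nu W}$ by $o(1)$. Bounded convergence gives, uniformly on the rectangle,
\begin{equation}
\label{eq:profile}
F_m/\bar\Phi(s)=m\,\varrho(\nu)^{m-1}D(\nu)^{K-1}+o(1).
\end{equation}

\emph{Step 2: solving the two constraints.}
At $s=z_\alpha$ we have $F_1\le\alpha$. At $s=z_\alpha-1$ we have $F_1>\alpha$ for small $\alpha$, because $\bar\Phi(z_\alpha-1)/\alpha\to\infty$. By \eqref{eq:profile}, for small $\alpha$ the difference $F_2-F_1$ is positive at $\nu=\nu_*/2$ and negative at $\nu=2\nu_*$.

The Poincar\'e--Miranda theorem states that two continuous functions on a rectangle have a common zero if one has opposite weak signs on the left and right sides, and the other on the top and bottom. It yields a point with $F_1=F_2=\alpha$. At this point \eqref{eq:profile} forces $\varrho(\nu)\to1/2$, and then $F_m/\alpha\to m2^{1-m}$. The limit is less than one for $m\ge3$, so Lemma~\ref{lem:dual}(c) completes the proof. \qed

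\subsection{Proof of Theorem~\ref{thm:price}}
\label{pf:price}

Write $c=c_\alpha$, and now set $\lambda_1=e^{\theta z_\alpha-\theta^2/2}$ and $\lambda_2=e^{\theta c-\theta^2}$ exactly. Put
\[
v_{ij}=\lambda_2w_iw_j=e^{-\theta(X_i+X_j-c)},\qquad
d_i=(1-\lambda_1w_i)_+=d(X_i),
\]
where $d(y)=\{1-e^{-\theta(y-z_\alpha)}\}_+$. In the variables $y=X_1$ and $\sigma=\theta(X_1+X_2-c)$, the law of $(X_1,X_2)$ under $\pr_\emptyset$ has density $\lambda_2\theta^{-1}e^\sigma\phi(y)\phi(c-y+\sigma/\theta)$.

\emph{Step 1: the pair rule.}
By the union bound, its loss is at most $(K-1)\pr_\emptyset(X_1>z_\alpha,\ X_1+X_2\le c)=(K-1)\lambda_2\theta^{-1}I_\theta$, where
\[
I_\theta=\int_{z_\alpha}^\infty\phi(y)\int_{-\infty}^0e^\sigma\phi(c-y+\sigma/\theta)\,d\sigma\,dy\to C_\alpha .
\]
The rule is valid by Theorem~\ref{thm:pair}. It remains to prove a matching lower bound for every valid policy.

\emph{Step 2: weak duality.}
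Let $R$ be the rejection set of a valid policy. The constraints $F_1,F_2\le\alpha$ give
\[
K\Pi_K\le K\lambda_1\alpha+\binom K2\lambda_2\alpha
+E\Bigl\{\sum_{i\in R}(1-\lambda_1w_i)-\sum_{\{i,j\}\cap R\ne\emptyset}v_{ij}\Bigr\}.
\]
Charge each pair to its member with the larger score, and put $V_i=\sum_{j:X_j<X_i}v_{ij}$. The expression in braces is at most $\sum_{i\in R}(d_i-V_i)\le\sum_{i}\{d_i-\min(d_i,V_i)\}$. Since $G(\alpha)=Ed_1+\lambda_1\alpha$,
\begin{equation}
\label{eq:weak}
G(\alpha)-\Pi_K\ge E\min(d_1,V_1)-(K-1)\lambda_2\alpha/2 .
\end{equation}

\emph{Step 3: reduction to a single pair.}
Let $p=E\{\min(d_1,v_{12})I(X_2<X_1)\mid X_1\}$, so that $p\le\lambda_2w_1$. Suppose that $X_1>z_\alpha$. For $y_j\ge0$ we have $\min(1,\sum_jy_j)\ge1-\prod_j\{1-\min(1,y_j)\}$. Conditional independence then gives
\[
E\{\min(d_1,V_1)\mid X_1\}\ge d_1\{1-(1-p/d_1)^{K-1}\}\ge(K-1)p\,\{1-\min(1,Kp/d_1)\}.
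\]
Because $x>c-z_\alpha$, there is a $\delta>0$ such that $Kp\le K\lambda_2w_1=e^{\theta(c-x_\theta-X_1)}\le e^{-\delta\theta}$ for large $\theta$. The correction term therefore has expectation at most
\[
(K-1)\lambda_2\int_{z_\alpha}^\infty\phi(y)\min\{1,e^{-\delta\theta}/d(y)\}\,dy=(K-1)\lambda_2\,O(e^{-\delta\theta/2}).
\]
Here we used that $d(y)\ge e^{-\delta\theta/2}$ for $y>z_\alpha$, except on an interval of length $O(e^{-\delta\theta/2})$.

\emph{Step 4: the main term.}
By the definition of $c$ and symmetry, $\alpha/2$ is the null probability of $\{X_1>z_\alpha,\ X_2<X_1,\ \sigma>0\}$. Hence
\[
Ep-\frac{\lambda_2\alpha}2=\frac{\lambda_2}\theta\int_{z_\alpha}^\infty\phi(y)\int_{-\infty}^{\theta(2y-c)}
\bigl[\min\{d(y)e^\sigma,1\}-I(\sigma>0)\bigr]\phi(c-y+\sigma/\theta)\,d\sigma\,dy .
\]
The square bracket equals
\[
e^\sigma I(\sigma\le0)-\bigl[\min(e^\sigma,1)-\min\{d(y)e^\sigma,1\}\bigr].
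\]
As $c<2z_\alpha$, the inner range contains all $\sigma\le0$, so the first term contributes $I_\theta$. The subtracted term is non-negative and integrates over all $\sigma$ to $-\log d(y)$. Moreover $\int_{z_\alpha}^\infty\{-\log d(y)\}\,dy=\pi^2/(6\theta)$. The double integral is therefore $C_\alpha+o(1)$. Together with \eqref{eq:weak} and Step~3, this proves \eqref{eq:price}.

\emph{Step 5: Hommel's procedure.}
This procedure is the closure of Simes' test, so it never rejects $H_1$ when $u_1>\alpha$. It also retains $H_1$ when $u_1>\alpha/2$ and some other $u_j$ exceeds $\alpha$, because Simes' test then accepts that pair. Its loss is thus at least
\[
\pr_\emptyset(z_\alpha<X_1<z_{\alpha/2})\cdot\tfrac12\min\{1,(K-1)\Phi(z_\alpha-\theta)\}.
\]
The first factor is $\exp\{\theta z_{\alpha/2}-\theta^2/2+o(\theta)\}$, and the second is $\exp\{\theta\min(0,z_\alpha-x_\theta)+o(\theta)\}$. The loss \eqref{eq:price} is $\exp\{\theta(c-x_\theta)-\theta^2/2+o(\theta)\}$. The ratio is therefore at least $e^{\theta\{\Delta+o(1)\}}$. Finally, $\min(x,z_\alpha)>c-z_\alpha$, so $\Delta>z_{\alpha/2}-z_\alpha>0$. \qed

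\end{document}
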